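# Sparse Recovery under Restricted Isometry Conditions: A Proof without Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that basis pursuit recovers $s$-sparse vectors $\mathbf x\in\mathbb C^N$, stably and robustly, under Foucart's condition $\delta_{2s}<3/(4+\sqrt6)\approx0.4652$. The proof covers at no extra cost the optimal range $\delta_{2s}<1/\sqrt2$ of Cai and Zhang. The tail of the error is neither cut into blocks nor written as an average of sparse vectors, and no parameter has to be tuned. The whole argument uses the restricted isometry property on a single set of at most $2s$ indices. We also condense the known analyses of iterative hard thresholding and compressive sampling matching pursuit, so that all of Foucart's recovery guarantees are proved from first principles.

## 1 Introduction

A basic task of Compressive Sensing is to recover an $s$-sparse, or nearly $s$-sparse, vector $\mathbf x\in\mathbb C^N$ from measurements $\mathbf y=A\mathbf x+\mathbf e\in\mathbb C^m$, where $m<N$. Foucart [10] gave conditions on the restricted isometry constants of $A$ under which the following three algorithms succeed. Here $H_s$ retains $s$ entries of largest modulus of a vector and replaces the rest by zero. Ties are always broken arbitrarily.

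**Basis Pursuit:** given a bound $\eta\ge0$ on the measurement error,

$$\underset{\mathbf z\in\mathbb C^N}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to }\|A\mathbf z-\mathbf y\|_2\le\eta. \tag{BP}$$

**Iterative Hard Thresholding:** starting with an $s$-sparse $\mathbf x^0$, repeat

$$\mathbf x^{n+1}=H_s\big(\mathbf x^n+A^*(\mathbf y-A\mathbf x^n)\big). \tag{IHT}$$

**Compressive Sampling Matching Pursuit:** starting with an $s$-sparse $\mathbf x^0$, repeat

$$\begin{aligned}
T^n&:=\text{index set of $2s$ entries of largest modulus of }A^*(\mathbf y-A\mathbf x^n),\\
U^n&:=T^n\cup\operatorname{supp}(\mathbf x^n),\\
\mathbf u^n&:=\operatorname{argmin}\{\|\mathbf y-A\mathbf z\|_2:\operatorname{supp}(\mathbf z)\subseteq U^n\},\\
\mathbf x^{n+1}&:=H_s(\mathbf u^n).
\end{aligned}\tag{CSMP}$$

Our main purpose is to simplify the proof of the basis pursuit theorem [10, Theorem 1], which we do in Section 3. Sections 4 and 5 treat the two iterative algorithms by shortening existing arguments. All the thresholds for $\delta_{2s}$, $\delta_{3s}$, and $\delta_{4s}$ in the headings of these three analyses, namely $1/\sqrt2$, $1/\sqrt3$, and $1/2$, are already known. The contribution lies in the proofs, which rely on no outside result.

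## 2 Restricted Isometry Constants

For $V\subseteq[N]$, we write $\overline V$ for its complement and $A_V$ for the matrix formed by the columns of $A$ indexed by $V$. The vector $\mathbf z_V$ agrees with $\mathbf z$ on $V$ and vanishes elsewhere. The following notion is due to Candès and Tao [6].

**Definition 1.** The restricted isometry constant $\delta_t$ of $A\in\mathbb C^{m\times N}$ is the least $\delta\ge0$ for which every $t$-sparse $\mathbf z\in\mathbb C^N$ obeys

$$(1-\delta)\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2 .$$

We need two standard consequences, see e.g. [11, Chapter 6]. Only the first is used for basis pursuit.

**Proposition 1.** *For $\mathbf z\in\mathbb C^N$, $\mathbf e\in\mathbb C^m$, and $V\subseteq[N]$,*

$$\|((\mathrm{Id}-A^*A)\mathbf z)_V\|_2\le\delta_t\|\mathbf z\|_2\qquad\text{if }|V\cup\operatorname{supp}(\mathbf z)|\le t,\tag{1}$$

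$$\|(A^*\mathbf e)_V\|_2\le\sqrt{1+\delta_t}\,\|\mathbf e\|_2\qquad\text{if }|V|\le t.\tag{2}$$

*Proof.* If $|W|\le t$, the eigenvalues of the hermitian matrix $A_W^*A_W$ lie in $[1-\delta_t,1+\delta_t]$. Hence $\|\mathrm{Id}-A_W^*A_W\|_{2\to2}\le\delta_t$ and $\|A_W^*\|_{2\to2}\le\sqrt{1+\delta_t}$. Take $W=V\cup\operatorname{supp}(\mathbf z)$ for (1) and $W=V$ for (2). $\square$

## 3 Basis Pursuit

In this section, we prove that basis pursuit is stable and robust whenever $\delta_{2s}<1/\sqrt2$. This contains [10, Theorem 1], whose hypothesis is $\delta_{2s}<3/(4+\sqrt6)$ and whose proof is deferred there to [8]. The threshold $1/\sqrt2$ was reached by Cai and Zhang [4] in the real setting. By the examples of Davies and Gribonval [7], no larger constant works for all $s$.

**Theorem 1.** *Let $A\in\mathbb C^{m\times N}$ have*

$$\delta:=\delta_{2s}<\frac1{\sqrt2}.$$

*Then each $s$-sparse $\mathbf x\in\mathbb C^N$ is the unique solution of* (BP) *with $\mathbf y=A\mathbf x$ and $\eta=0$.*

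*Furthermore, let $\mathbf x\in\mathbb C^N$ be arbitrary, let $S$ index $s$ of its entries of largest modulus, and let $\mathbf y=A\mathbf x+\mathbf e$ with $\|\mathbf e\|_2\le\eta$. Then each solution $\mathbf x^\star$ of* (BP) *satisfies*

$$\|\mathbf x-\mathbf x^\star\|_p\le\frac{4}{1-\sqrt2\,\delta}\left(\frac{\|\mathbf x_{\overline S}\|_1}{s^{1-1/p}}+\sqrt{1+\delta}\;s^{1/p-1/2}\,\eta\right),\qquad 1\le p\le2.\tag{3}$$

Besides (1), we use a classical fact, sometimes called the bathtub principle [12, Theorem 1.14]. If weights are at most $\alpha$ each and at most $s\alpha$ in total, a weighted sum is largest when the weight $\alpha$ goes to the $s$ largest terms.

**Lemma 1.** *Let $\mathbf v,\mathbf w\in\mathbb C^N$ and $V\subseteq[N]$, with $\|\mathbf v_V\|_\infty\le\alpha$ and $\|\mathbf v_V\|_1\le s\alpha$. There is a set $R\subseteq V$ with $|R|\le s$ such that*

$$\sum_{j\in V}|w_j||v_j|\le\alpha\|\mathbf w_R\|_1 .$$

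*Proof.* If $|V|\le s$, take $R=V$. Otherwise, let $R$ index $s$ largest of the numbers $|w_j|$, $j\in V$, and let $\lambda:=\min_{j\in R}|w_j|$. Then

$$\sum_{j\in V}|w_j||v_j|\le\lambda\|\mathbf v_V\|_1+\sum_{j\in R}(|w_j|-\lambda)|v_j|\le\lambda s\alpha+(\|\mathbf w_R\|_1-s\lambda)\alpha=\alpha\|\mathbf w_R\|_1.\qquad\square$$

*Proof (of Theorem 1).* Set $\mathbf v:=\mathbf x-\mathbf x^\star$ and $\sigma:=\|\mathbf x_{\overline S}\|_1$. We begin in the usual way, as in [5]. Both $\mathbf x$ and $\mathbf x^\star$ are feasible, so $\|A\mathbf v\|_2\le2\eta$, and minimality gives

$$\|\mathbf x_S\|_1+\sigma\ge\|\mathbf x-\mathbf v\|_1\ge\|\mathbf x_S\|_1-\|\mathbf v_S\|_1+\|\mathbf v_{\overline S}\|_1-\sigma .$$

Thus $\|\mathbf v_{\overline S}\|_1\le\|\mathbf v_S\|_1+2\sigma$. This remains true when $S$ is replaced by an index set $T$ of $s$ entries of largest modulus of $\mathbf v$. With $\alpha:=\|\mathbf v_T\|_2/\sqrt s+2\sigma/s$, we therefore have

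$$\|\mathbf v_T\|_2\le\sqrt s\,\alpha,\qquad\|\mathbf v_{\overline T}\|_\infty\le\alpha,\qquad\|\mathbf v_{\overline T}\|_1\le s\alpha.\tag{4}$$

Now put $\mathbf w:=(\mathrm{Id}-A^*A)\mathbf v_T$, and let $R\subseteq\overline T$ be given by Lemma 1 with $V=\overline T$. The Cauchy–Schwarz inequality, followed by (1) on the set $T\cup R$, yields

$$\begin{aligned}
|\langle\mathbf w,\mathbf v\rangle|&\le\|\mathbf w_T\|_2\|\mathbf v_T\|_2+\alpha\|\mathbf w_R\|_1\le\sqrt s\,\alpha\,\big(\|\mathbf w_T\|_2+\|\mathbf w_R\|_2\big)\\
&\le\sqrt{2s}\,\alpha\,\|\mathbf w_{T\cup R}\|_2\le\sqrt{2s}\,\alpha\,\delta\,\|\mathbf v_T\|_2 .
\end{aligned}\tag{5}$$

It follows that

$$\|\mathbf v_T\|_2^2=\langle\mathbf w,\mathbf v\rangle+\langle A\mathbf v_T,A\mathbf v\rangle\le\big(\sqrt{2s}\,\alpha\,\delta+2\sqrt{1+\delta}\,\eta\big)\|\mathbf v_T\|_2 .$$

So $\|\mathbf v_T\|_2=\sqrt s\,\alpha-2\sigma/\sqrt s$ is at most the quantity in parentheses, which means that

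$$\alpha\le\frac{2}{1-\sqrt2\,\delta}\left(\frac\sigma s+\frac{\sqrt{1+\delta}\,\eta}{\sqrt s}\right).\tag{6}$$

Finally, for $1\le p\le2$, Hölder's inequality and (4) give

$$\|\mathbf v\|_p^p\le s^{1-p/2}\|\mathbf v_T\|_2^p+\alpha^{p-1}\|\mathbf v_{\overline T}\|_1\le2s\alpha^p .$$

Hence $\|\mathbf v\|_p\le2s^{1/p}\alpha$, and (3) follows from (6). Exact recovery is the case $\sigma=\eta=0$. $\square$

Let us compare this with earlier proofs. Their common difficulty is that the tail $\mathbf v_{\overline T}$ is not sparse, and they meet it by decomposing the tail in one of two ways.

- The first way cuts the tail into blocks of decreasing entries. In its plain form, it gives $\delta_{2s}<1/3$ as sketched in [10], or $\delta_{2s}<\sqrt2-1$ as in [5]. To go further, one adds a finer comparison between the $\ell_2$- and $\ell_1$-norms of the blocks and optimizes auxiliary parameters. This is the role of the shifting inequality in [3, 8], and of a related inequality in the proofs of $\delta_{2s}<4/\sqrt{41}$ in [1] and [11, Theorem 6.12].

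- The second way writes the tail as a convex combination of $s$-sparse vectors, which requires a separate decomposition lemma, proved in [4] by induction on the size of the support. Granted such a lemma, Xu and Xu [16] give a short proof of a condition that covers $\delta_{2s}<1/2$. Cai and Zhang [4] reach $1/\sqrt2$ by inserting the decomposition into a quadratic identity with two tuned parameters. See [15] and [17] for extensions of this threshold to other models and estimators.

The second way is the closest to ours, since Lemma 1 is the dual counterpart of [4, Lemma 1.1]. The idea of pairing $A\mathbf v$ with $A\mathbf v_T$ is also old, see [5, 10]. The simplification comes from choosing the second index set $R$ according to the entries of $\mathbf w$, and not those of $\mathbf v$. Only one linear functional of the tail has to be bounded, so a one-line inequality replaces the decomposition. Moreover, $\mathbf w_T$ and $\mathbf w_R$ are disjoint parts of one vector, so a single use of (1) bounds both. This produces the optimal factor $\sqrt2$ in (5) without a quadratic identity.

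## 4 Iterative Hard Thresholding

In this section, we show that (IHT) succeeds if $\delta_{3s}<1/\sqrt3$ or if $\delta_{2s}<1/3$. This contains [10, Theorems 3 and 4], which require $\delta_{3s}<1/2$ and $\delta_{2s}<1/4$ and which followed the original analysis in [2]. The condition $\delta_{3s}<1/\sqrt3$ and the exchange argument of Lemma 2 come from [9, 11]. Zhao and Luo [18] have since reached $\delta_{3s}<(\sqrt5-1)/2$.

Here and in Section 5, the vector $\mathbf x\in\mathbb C^N$ is arbitrary, the set $S$ indexes $s$ of its entries of largest modulus, and

$$\mathbf y=A\mathbf x+\mathbf e=A\mathbf x_S+\mathbf e',\qquad\mathbf e':=A\mathbf x_{\overline S}+\mathbf e .$$

**Theorem 2.** *Assume that $\rho:=\min\{\sqrt3\,\delta_{3s},\,3\delta_{2s}\}<1$, and set $\tau:=\sqrt{3(1+\delta_{2s})}/(1-\rho)$. The iterates of* (IHT) *obey*

$$\|\mathbf x^n-\mathbf x_S\|_2\le\rho^n\|\mathbf x^0-\mathbf x_S\|_2+\tau\|\mathbf e'\|_2,\qquad n\ge0.\tag{7}$$

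*In particular, they converge to $\mathbf x$ when $\mathbf x$ is $s$-sparse and $\mathbf e=0$.*

One lemma handles every selection of largest entries in both iterative algorithms.

**Lemma 2.** *Let $\mathbf g=\mathbf z+\mathbf w$, where $\mathbf z$ is supported in a set $Z$ with $|Z|\le k$. If $T$ indexes $k$ entries of largest modulus of $\mathbf g$, then*

$$\|\mathbf z_{\overline T}\|_2\le\sqrt2\,\|\mathbf w_{Z\cup T}\|_2\qquad\text{and}\qquad\|\mathbf g_T-\mathbf z\|_2\le\sqrt3\,\|\mathbf w_{Z\cup T}\|_2 .$$

*Proof.* From $\|\mathbf g_Z\|_2\le\|\mathbf g_T\|_2$ we get $\|\mathbf g_{Z\setminus T}\|_2\le\|\mathbf g_{T\setminus Z}\|_2=\|\mathbf w_{T\setminus Z}\|_2$. Hence

$$\|\mathbf z_{\overline T}\|_2=\|(\mathbf g-\mathbf w)_{Z\setminus T}\|_2\le\|\mathbf w_{T\setminus Z}\|_2+\|\mathbf w_{Z\setminus T}\|_2\le\sqrt2\,\|\mathbf w_{Z\cup T}\|_2 .$$

The second bound follows from $\|\mathbf g_T-\mathbf z\|_2^2=\|\mathbf w_T\|_2^2+\|\mathbf z_{\overline T}\|_2^2$. $\square$

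We also use the notation

$$\mathbf w(\mathbf z):=\mathbf z-\mathbf x_S+A^*(\mathbf y-A\mathbf z)=B(\mathbf z-\mathbf x_S)+A^*\mathbf e',\qquad B:=\mathrm{Id}-A^*A.\tag{8}$$

*Proof (of Theorem 2).* By (8), we have $\mathbf x^{n+1}=H_s(\mathbf x_S+\mathbf w(\mathbf x^n))$. Let $T$ be the set of $s$ indices retained, and let $\mathbf h:=\mathbf x^n-\mathbf x_S$. Lemma 2 and (2) give

$$\|\mathbf x^{n+1}-\mathbf x_S\|_2\le\sqrt3\,\|(B\mathbf h)_{S\cup T}\|_2+\sqrt{3(1+\delta_{2s})}\,\|\mathbf e'\|_2 .$$

By (1), we have $\|(B\mathbf h)_{S\cup T}\|_2\le\delta_{3s}\|\mathbf h\|_2$. Since $\mathbf h_S$ and $\mathbf h_{\overline S}$ are $s$-sparse, (1) also gives

$$\|(B\mathbf h)_S\|_2\le\delta_{2s}\|\mathbf h\|_2,\qquad\|(B\mathbf h)_T\|_2\le\delta_{2s}\big(\|\mathbf h_S\|_2+\|\mathbf h_{\overline S}\|_2\big)\le\sqrt2\,\delta_{2s}\|\mathbf h\|_2,$$

so that $\|(B\mathbf h)_{S\cup T}\|_2\le\sqrt3\,\delta_{2s}\|\mathbf h\|_2$. Altogether,

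$$\|\mathbf x^{n+1}-\mathbf x_S\|_2\le\rho\|\mathbf x^n-\mathbf x_S\|_2+(1-\rho)\tau\|\mathbf e'\|_2,\tag{9}$$

and (7) follows by induction. $\square$

## 5 Compressive Sampling Matching Pursuit

In this section, we show that the algorithm of Needell and Tropp [13] succeeds if $\delta_{4s}<1/2$. This contains [10, Theorem 5], which requires $\delta_{4s}<0.38427$. The threshold $1/2$ and the rate $\rho$ below are due to Song, Xia, and Liu [14], and $\delta_{4s}<0.5102$ is obtained in [18]. We keep the three steps of these analyses. Two of them are instances of Lemma 2, and in the remaining one a Lipschitz estimate avoids solving a quadratic inequality.

**Theorem 3.** *Assume that $\delta:=\delta_{4s}<1/2$. The iterates of* (CSMP) *obey* (7) *with*

$$\rho:=\sqrt{\frac{2\delta^2(1+2\delta^2)}{1-\delta^2}}<1,\qquad(1-\rho)\tau:=\sqrt{\frac{2(1+2\delta^2)}{1-\delta}}+\frac{\sqrt{3(1+\delta)}}{1-\delta}.$$

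*In particular, they converge to $\mathbf x$ when $\mathbf x$ is $s$-sparse and $\mathbf e=0$.*

*Proof.* Write $U:=U^n$, note that $|S\cup U|\le4s$, and set

$$a:=\|\mathbf x_{S\setminus U}\|_2,\qquad b:=\|\mathbf u^n-\mathbf x_{S\cap U}\|_2,\qquad\varepsilon:=\sqrt{1+\delta}\,\|\mathbf e'\|_2 .$$

First, (8) gives $A^*(\mathbf y-A\mathbf x^n)=(\mathbf x_S-\mathbf x^n)+\mathbf w(\mathbf x^n)$. The vector $\mathbf x_S-\mathbf x^n$ is $2s$-sparse and agrees with $\mathbf x_S$ outside $U$. Lemma 2 and Proposition 1 therefore yield

$$a\le\|(\mathbf x_S-\mathbf x^n)_{\overline{T^n}}\|_2\le\sqrt2\,\|\mathbf w(\mathbf x^n)_{S\cup U}\|_2\le\sqrt2\,\big(\delta\|\mathbf x^n-\mathbf x_S\|_2+\varepsilon\big).\tag{10}$$

Next, the normal equations for $\mathbf u^n$ read $(A^*(\mathbf y-A\mathbf u^n))_U=0$. By (8) and Proposition 1,

$$b=\|\mathbf w(\mathbf u^n)_U\|_2\le\delta\|\mathbf u^n-\mathbf x_S\|_2+\varepsilon=\delta\sqrt{a^2+b^2}+\varepsilon .$$

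The map $t\mapsto\delta\sqrt{a^2+t^2}$ is $\delta$-Lipschitz and fixes $b_0:=\delta a/\sqrt{1-\delta^2}$. Thus $b-b_0\le\delta|b-b_0|+\varepsilon$, which implies $b\le b_0+\varepsilon/(1-\delta)$.

Last, Lemma 2 with $\mathbf g=\mathbf u^n$ and $\mathbf z=\mathbf x_{S\cap U}$ gives $\|\mathbf x^{n+1}-\mathbf x_{S\cap U}\|_2\le\sqrt3\,b$. As $\mathbf x^{n+1}$ is supported in $U$, we obtain

$$\|\mathbf x^{n+1}-\mathbf x_S\|_2\le\sqrt{a^2+3b^2}\le\sqrt{a^2+3b_0^2}+\frac{\sqrt3\,\varepsilon}{1-\delta}=\sqrt{\frac{1+2\delta^2}{1-\delta^2}}\;a+\frac{\sqrt3\,\varepsilon}{1-\delta}.$$

Inserting (10) gives (9) with the stated constants. The condition $\rho<1$ is equivalent to $(4\delta^2-1)(\delta^2+1)<0$, that is, to $\delta<1/2$. Hence (7) follows by induction. $\square$

## Appendix: The Shifting Inequality

The remaining theorem of [10], namely Theorem 2 there, generalizes the shifting inequality of [3]. We have not needed it, but we record that its proof by enumeration of vertices can be replaced by the triangle inequality.

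Let $0<p<q$, $\theta:=p/q$, $1\le k\le s\le k+t$, and $a_1\ge\dots\ge a_{k+t}\ge0$. The claim is

$$\Big(\sum_{j=k+1}^{k+t}a_j^q\Big)^{\theta}\le K\sum_{j=1}^sa_j^p,\qquad K:=\max\left\{\frac{t^\theta}{s},\ \frac{\theta^\theta(1-\theta)^{1-\theta}}{k^{1-\theta}}\right\},$$

where $K$ may be replaced by $t^\theta/s$ if $s-k\le\theta s$.

We first check that $(h-k)^\theta\le K\min\{h,s\}$ for $k<h\le k+t$. This is clear for $h\ge s$. For $h<s$, note that $(h-k)^\theta/h$ increases up to $h^*:=k/(1-\theta)$ and then decreases, and that its value at $h^*$ is the second term in $K$. If $s-k\le\theta s$, then $s\le h^*$, so the ratio is at most $(s-k)^\theta/s\le t^\theta/s$.

Now set $c_h:=a_h^p-a_{h+1}^p\ge0$, with $a_{k+t+1}:=0$, so that $a_j^p=\sum_{h\ge j}c_h$. The triangle inequality in $\ell_{1/\theta}$ gives

$$\Big(\sum_{j>k}a_j^q\Big)^\theta\le\sum_{h>k}c_h(h-k)^\theta\le K\sum_{h\ge1}c_h\min\{h,s\}=K\sum_{j=1}^sa_j^p.\qquad\square$$

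## References

1. Andersson, J., Strömberg, J.-O.: On the theorem of uniform recovery of random sampling matrices. IEEE Trans. Inf. Theory **60**, 1700–1710 (2014).
2. Blumensath, T., Davies, M.E.: Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. **27**, 265–274 (2009).
3. Cai, T.T., Wang, L., Xu, G.: Shifting inequality and recovery of sparse signals. IEEE Trans. Signal Process. **58**, 1300–1308 (2010).
4. Cai, T.T., Zhang, A.: Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory **60**, 122–132 (2014).
5. Candès, E.J.: The restricted isometry property and its implications for compressed sensing. C. R. Acad. Sci. Paris, Sér. I **346**, 589–592 (2008).
6. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inf. Theory **51**, 4203–4215 (2005).
7. Davies, M.E., Gribonval, R.: Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inf. Theory **55**, 2203–2214 (2009).
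8. Foucart, S.: A note on guaranteed sparse recovery via $\ell_1$-minimization. Appl. Comput. Harmon. Anal. **29**, 97–103 (2010).
9. Foucart, S.: Hard thresholding pursuit: an algorithm for compressive sensing. SIAM J. Numer. Anal. **49**, 2543–2563 (2011).
10. Foucart, S.: Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. In: Approximation Theory XIII: San Antonio 2010, pp. 65–77. Springer (2012).
11. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013).
12. Lieb, E.H., Loss, M.: Analysis, 2nd edn. American Mathematical Society (2001).
13. Needell, D., Tropp, J.A.: CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal. **26**, 301–321 (2009).
14. Song, C.-B., Xia, S.-T., Liu, X.-J.: Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. arXiv:1309.6073 (2013).
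15. Traonmilin, Y., Gribonval, R.: Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all. arXiv:1510.00504 (2015).
16. Xu, G., Xu, Z.: On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. arXiv:1305.6021 (2013).
17. Zhang, R.Y.: Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018 (2026).
18. Zhao, Y.-B., Luo, Z.-Q.: Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451 (2020).
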